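# Sharp Time Windows for Asynchronous Sampling of Symmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors in a network rarely report at the same instant. We ask how far apart their time stamps can be before the samples stop determining the state of a linear network with a symmetric state matrix. Let $\Delta$ be the difference between the extreme eigenvalues. One sample per subsystem, taken at arbitrary times in a window of length $\tau$, always yields an observability frame if $\tau\Delta<8\ln(1+\sqrt2)\approx7.05$. This constant is optimal, even for consensus on unweighted graphs. We also find the optimal window for output matrices of full column rank with a prescribed bound on the condition number, and the optimal frame bounds for the state at the center of the window. With $k$ samples per sensor, the critical window is determined up to an absolute factor. For every fixed bound greater than one on the condition number, it equals $(4+o(1))k/\Delta$ as $k\to\infty$. For condition number exactly one, it exceeds $4.32k/\Delta$. None of these constants depends on the network size.

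## I. Introduction

The simplest way to learn the state of a network is to read every subsystem once. When the readings share a communication channel or are triggered by local events, they carry different time stamps, and the state moves between one reading and the next. A nonzero trajectory can then escape detection, because each subsystem may cross zero just when it is read. This paper determines how much asynchrony is needed for that to happen when the couplings are symmetric, as they are in consensus and diffusion networks.

In [1], Mousavi, Sun, and Motee express observability from space-time samples as a frame condition. Their Theorem 4 shows that one sample per subsystem of $\dot x=\mathbf Ax$ suffices in a window of length $\tau<(\ln2)/\|\mathbf A\|$. Classical nonoscillation theory [2], [3] allows $\ln 2$ to be replaced by $\pi/2$, which a planar rotation shows to be optimal for general matrices. For symmetric matrices, centering the spectrum turns this into $\tau\Delta<\pi$, the best earlier guarantee known to us. A symmetric network has no rotating modes, so its true limit must have a different cause.

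The closest results in harmonic analysis are the $\ln2$ theorem of Duffin and Eachus [4], Kadec's $1/4$ theorem [5], and its extension to frames [6]. In [7], the authors extend Kadec's theorem to orbits of isometric groups and name the non-isometric case as a direction for further work. Sharp constants for exponential bases on disconnected sets are obtained in [8]. Our first two theorems are sharp counterparts of Kadec's theorem for symmetric generators. In dynamical sampling [9], guarantees for diffusion on graphs are available under random sampling [10]. Results that need only an observable pair, such as [11] and [1, Theorem 2], use a number of samples per sensor that grows with the system order. We assume more about the sensors and obtain dimension-free guarantees that hold for every schedule.

Section IV gives the critical window for one sample per sensor. Section V gives the optimal frame bounds below that threshold. Section VI quantifies how additional samples lengthen the window and compensate for poorly conditioned sensors. All proofs are in the Appendix.

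## II. Mathematical Notations

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\mathrm j=\sqrt{-1}$. The eigenvalues of a symmetric $n\times n$ matrix are ordered as $\lambda_1\le\dots\le\lambda_n$. The symbol $\preceq$ is the positive semi-definite order, and $\otimes$ is the Kronecker product. Throughout,
$$\ell:=\ln(1+\sqrt2)\approx0.8814 .$$

## III. Problem Statement

Consider a network with $p$ sensors,
$$\dot x=\mathbf Ax,\qquad y_i(t)=c_i^Tx(t),\qquad i=1,\dots,p,$$
and unknown state $x_0=x(0)\in\mathbb R^n$. Let $\mathbf C$ be the matrix with rows $c_i^T$.

**Assumption 1.** The matrix $\mathbf A$ is real and symmetric, and for a given $a\in(0,1]$,
$$a\|x\|\le\|\mathbf Cx\|\le\|x\|\quad\text{for all }x\in\mathbb R^n .$$

Reading every subsystem corresponds to $\mathbf C=\mathbf I$ and $a=1$. The assumption also covers reading only some subsystems when $x_0$ lies in a known invariant subspace on which those readings are injective. In that case one restricts $\mathbf A$ and $\mathbf C$ to the subspace and rescales $\mathbf C$.

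Sensor $i$ is read at a finite set $\Theta_i$ of known times. As in [1], these samples determine $x_0$ exactly when
$$\Phi=\big(e^{\mathbf At}c_i\ \big|\ 1\le i\le p,\ t\in\Theta_i\big)$$
is a frame for $\mathbb R^n$, that is, when $\mathbf S=\sum_{\phi\in\Phi}\phi\phi^T$ is positive definite. Let $\tau$ be the length of a closed interval containing all sampling times, and let $\Delta=\lambda_n(\mathbf A)-\lambda_1(\mathbf A)$.

**Definition 1.** The *critical window* $W_k(a)$ is the infimum of $\tau\Delta$ over all $n$ and $p$, all pairs $(\mathbf A,\mathbf C)$ satisfying Assumption 1, and all strategies with $|\Theta_i|\ge k$ for every $i$, for which $\Phi$ is not a frame.

Thus every strategy with $k$ samples per sensor succeeds when $\tau\Delta<W_k(a)$. The *research problem* is to find $W_k(a)$ and the estimation quality that can be guaranteed below it.

## IV. Characterization of the Critical Window

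Let $r_0$ be the real root of $r^3=r^2+r+1$, and put $a_0=r_0-1\approx0.8393$.

**Theorem 1.** *The critical window for one sample per sensor is*
$$W_1(a)=\begin{cases}4\operatorname{artanh}a,&0<a\le a_0,\\[2pt]-8\ln\big(\sqrt{2/a}-1\big),&a_0\le a\le1.\end{cases}$$
*In particular, $W_1(1)=8\ln(1+\sqrt2)$. The infimum is attained with $n=p=3$.*

For $a=0.5,\ 0.9,\ 1$, the theorem gives $2.20,\ 5.70,\ 7.05$. The power series method of [4], which is also used in [1], gives $4\ln(1+a)$ after centering both time and spectrum. Its values are $1.62,\ 2.57,\ 2.77$.

*Example 1.* Let $\mathbf C=\mathbf I$ and
$$\mathbf A=\frac12\begin{bmatrix}-\sqrt2&1&0\\1&0&1\\0&1&\sqrt2\end{bmatrix},\qquad x(t)=\begin{bmatrix}\sqrt2\sinh t-\cosh t-1\\ \sqrt2(\cosh t-1)\\ \sqrt2\sinh t+\cosh t+1\end{bmatrix}.$$
Then $\dot x=\mathbf Ax$, and the eigenvalues of $\mathbf A$ are $-1,0,1$. Since $\cosh2\ell=3$, the three components vanish at $2\ell$, $0$, and $-2\ell$, respectively. This trajectory is therefore invisible to a strategy with $\tau\Delta=8\ell$.

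*Remark 1.* With $\mathbf C=\mathbf I$, failure requires at least three different time stamps. If every component vanishes at $t$ or at $t'$, then $0=x(t)^Tx(t')=\|x(\frac{t+t'}2)\|^2$.

Restricting attention to consensus networks does not improve the constant.

**Proposition 1.** *For every $\epsilon>0$ there is a connected unweighted graph with Laplacian $\mathbf L$ such that, for $\mathbf A=-\mathbf L$ and $\mathbf C=\mathbf I$, some strategy with one sample per node and $\tau\Delta<8\ell+\epsilon$ does not produce a frame.*

The construction with 49 nodes already fails at $\tau\Delta=4\ln\frac{12+7\sqrt6}{5}\approx7.0516$, whereas $8\ell\approx7.0510$.

## V. Frame Bounds and Estimation Measures

We next place the time origin at the center of the window and determine how the frame degenerates as the window grows.

**Theorem 2.** *Under Assumption 1, suppose that each sensor is read once in $[-h,h]$, where $h>0$, $h\|\mathbf A\|\le s$, and $0<s<W_1(a)/4$. Then*
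$$m(s,a)^2\,\mathbf I\preceq\mathbf S\preceq e^{2s}\,\mathbf I .$$
*Here $m(s,a)=a\cosh s-\sinh s$ if $a\le\coth s-(1+\cosh s)^{-1}$, and otherwise*
$$m(s,a)=a-\frac{2e^s}{e^s+1+2a+2\sqrt{a(1+a)-(1-a)e^s}} .$$
*For all such $s$ and $a$, each bound is attained by some network and strategy. In particular,*
$$m(s,1)=\begin{cases}e^{-s},&0<s\le\ell,\\ \tanh(\ell-s/2),&\ell\le s<2\ell.\end{cases}$$

The value $e^{-s}$ already occurs for synchronous samples at one end of the window. For $a=1$, asynchrony therefore has no effect on the worst-case lower frame bound until the window reaches exactly half of its critical length.

For independent Gaussian noise of variance $\sigma^2$, the estimation measures of [1] are $\rho_d=\sigma\sqrt{\operatorname{Tr}\mathbf S^{-1}}$ and $\rho_e=-\ln\det\mathbf S$. The next result bounds them for the state at the start of the window.

**Corollary 1.** *Let $\mathbf A=-\mathbf L$, where $\mathbf L$ is the Laplacian of an undirected graph with nonnegative weights, and let $\mathbf C=\mathbf I$. Suppose that every node is read once in $[0,\tau]$ and that $s=\tau\lambda_n(\mathbf L)/4$ lies in $(0,2\ell)$. With $\mu=e^{-3s}m(s,1)$,*
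$$\lambda_1(\mathbf S)\ge\mu^2,\qquad\rho_d\le\sigma\sqrt n/\mu,\qquad\rho_e\le-2n\ln\mu .$$
*If $s\le\ell$, then for every such graph the smallest value of $\lambda_1(\mathbf S)$ is attained by reading all nodes at time $\tau$.*

## VI. Fundamental Limits and Tradeoffs

We now allow $k$ samples per sensor. Their times may be arbitrarily close together, and the results of this section concern the frame property only.

**Theorem 3.** *For all $k\ge1$ and $a\in(0,1]$,*
$$\frac{2\pi}{e}\,k\,a^{1/k}\ \le\ W_k(a)\ \le\ 8\ell\,k\,a^{1/k}.$$

This is a tradeoff between space and time. Poor spatial coverage, expressed by a small $a$, shortens the window in proportion to $a$ when $k=1$. About $\ln(1/a)$ samples per sensor reduce this penalty to a constant factor, after which the window grows linearly in $k$. For $a<1$, the slope can be found exactly.

**Theorem 4.** *Fix $a\in(0,1)$. For all sufficiently large $k$,*
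$$4k-5k^{1/3}\big(\ln\tfrac1a\big)^{2/3}\ \le\ W_k(a)\ \le\ 4k+16\sqrt{k\ln k}+20 .$$
*The lower bound holds for every $k$. Consequently, $W_k(a)/k\to4$.*

Hence $\Delta/4$ samples per sensor per unit time is the critical average rate for arbitrary schedules on long windows. This rate is the same for every $a<1$, but it changes at $a=1$.

**Theorem 5.** *For every $k\ge1$,*
$$W_k(1)\ \ge\ \tfrac13\sqrt{65}\,(\ln5)\,k\ >\ 4.32\,k .$$

## VII. Discussion and Conclusion

For symmetric networks with output matrices of full column rank, the worst case for one sample per sensor already occurs in dimension three. This reduction gives both the critical window and the frame bounds in closed form. With many samples per sensor, exact readings of the subsystems tolerate a strictly lower rate than readings with any fixed positive allowance for cross-talk.

One constant remains undetermined. By inequality (3) below and Fekete's lemma, $W_k(1)/k$ converges. We have shown only that its limit lies between $4.32$ and $7.06$. Our results also do not cover observable pairs whose output matrix has a nontrivial kernel.

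## Appendix: Proofs of the Results

The frame property is unaffected by adding a multiple of $\mathbf I$ to $\mathbf A$, shifting all sampling times, or changing the unit of time. If $\tau\Delta=0$, then $\Phi$ is a frame by Assumption 1. When studying $W_k(a)$, we may therefore assume
$$\|\mathbf A\|\le s,\qquad\Theta_i\subset[-1,1],\tag{1}$$
with $s=\tau\Delta/4>0$. Theorem 2 reduces to (1) by rescaling time alone.

### A. Three lemmas

For $s>0$ and $\theta\in[0,1]$, put $E=\cosh s-1$ and
$$f(u)=\frac{1-\theta+\theta\cosh su}{\sqrt{1+\theta^2E}},\qquad w_\theta(u)=(1+a)f(u)^2-e^{su^2}.$$
Define weights $(\xi_{-1},\xi_0,\xi_1)=(\frac\theta2,1-\theta,\frac\theta2)/\sqrt{1+\theta^2E}$. Direct substitution gives
$$f(u)=\sum_{j=-1}^1\xi_je^{sju},\qquad\sum_{j=-1}^1\xi_jf(j)=1.\tag{2}$$

The first lemma splits the kernel $e^{suv}$ into a rank-one term and a remainder, in the spirit of the Paley–Wiener method behind [4]–[7]. It uses the Hilbert space factorization familiar from Schur multipliers [12] and Aczél's reverse Cauchy–Schwarz inequality. Sharpness comes from the choice of the rank-one term.

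**Lemma 1.** *Suppose that Assumption 1 and (1) hold, with $\Theta_i=\{t_i\}$. If $w_\theta\ge c>0$ on $[-1,1]$, then $\mathbf S\succeq c^2\mathbf I$.*

*Proof.* The square-summable sequences $\kappa(u)=(s^{r/2}u^r/\sqrt{r!})_{r\ge0}$ satisfy $\langle\kappa(u),\kappa(v)\rangle=e^{suv}$. By (2), $\xi=\sum_j\xi_j\kappa(j)$ is a unit vector with $\langle\xi,\kappa(u)\rangle=f(u)$. Setting $g(u)=\kappa(u)-f(u)\xi$, we obtain
$$e^{suv}=f(u)f(v)+\langle g(u),g(v)\rangle,\qquad w_\theta=af^2-\|g\|^2 .$$

Decompose $x_0=\sum_rx^{(r)}$ into orthogonal components with $\mathbf Ax^{(r)}=su_rx^{(r)}$ and $|u_r|\le1$. Define
$$\alpha_i=\sum_r(c_i^Tx^{(r)})f(u_r),\qquad\beta_i=\sum_r(c_i^Tx^{(r)})g(u_r).$$
Then $y_i(t_i)=f(t_i)\alpha_i+\langle g(t_i),\beta_i\rangle$. Assumption 1, applied coordinate by coordinate in the case of $g$, gives
$$\sum_i\alpha_i^2\ge a^2\sum_rf(u_r)^2\|x^{(r)}\|^2,\qquad\sum_i\|\beta_i\|^2\le\sum_r\|g(u_r)\|^2\|x^{(r)}\|^2 .$$
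Hence the numbers $Q_i=\alpha_i^2/a-\|\beta_i\|^2$ satisfy $\sum_iQ_i\ge c\|x_0\|^2$.

It remains to show that $y_i(t_i)^2\ge cQ_i$. This is trivial if $Q_i\le0$. Otherwise, put $P=\sqrt a f(t_i)$, $R=\|g(t_i)\|$, $P'=|\alpha_i|/\sqrt a$, and $R'=\|\beta_i\|$. Then $P>R$ and $P'>R'$, so
$$y_i(t_i)^2\ge(PP'-RR')^2\ge(P^2-R^2)(P'^2-R'^2)=w_\theta(t_i)Q_i\ge cQ_i .$$
Summing over $i$ gives $x_0^T\mathbf Sx_0\ge c^2\|x_0\|^2$. ∎

**Lemma 2.** *If $0<s\le2$ and $w_\theta(0)\ge0$, then $\min_{[-1,1]}w_\theta=\min\{w_\theta(0),w_\theta(1)\}$.*

*Proof.* The case $\theta=0$ is clear, so let $\theta>0$. With $\Lambda=1+w_\theta(0)\ge1$, expansion in powers of $u$ gives
$$w_\theta(u)=w_\theta(0)+\sum_{j\ge1}(R_j-1)\frac{s^ju^{2j}}{j!},\qquad R_j=\Lambda\Big(2\theta(1-\theta)+\frac{4^j\theta^2}2\Big)\frac{s^jj!}{(2j)!}.$$
For $j\ge2$, we have $R_{j+1}/R_j\le4s/(4j+2)\le4/5$. Moreover, $R_1=\Lambda\theta s$ and $R_2/R_1=(s+3\theta s)/6$. If $R_1\le1$, then $\theta s\le1$ and so $R_2/R_1\le5/6$.

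Consequently, there is $J\ge1$ such that $R_j>1$ for $j<J$ and $R_j\le1$ for $j\ge J$. Every term of the series for $w_\theta'(u)/u^{2J-1}$ is then nonincreasing on $(0,\infty)$. Thus $w_\theta'$ cannot pass from negative to positive there. Since $w_\theta$ is even, the claim follows. ∎

**Lemma 3.** *Suppose that $w_\theta(j)=c$ for every $j\in\{-1,0,1\}$ with $\xi_j>0$. Then some system with $n=p=3$ and one sample per sensor satisfies Assumption 1, (1), and $\lambda_1(\mathbf S)\le c^2$.*

*Proof.* Index the coordinates by $-1,0,1$, and put $v_j=\sqrt{\xi_jf(j)}$ and $z_j=\sqrt{\xi_j/f(j)}$. By (2), $\|v\|=1$. Take
$$\mathbf A=s\operatorname{diag}(-1,0,1),\qquad\mathbf C=(1+a)vv^T-\mathbf I,\qquad t_i=i .$$
The singular values of $\mathbf C$ are $a,1,1$. For $x_0=z\neq0$, the identities $v_jz_j=\xi_j$ and $v_i=f(i)z_i$ give
$$y_i(t_i)=(1+a)v_i\sum_j\xi_je^{sij}-e^{si^2}z_i=w_\theta(i)z_i=cz_i .$$
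Therefore $z^T\mathbf Sz=c^2\|z\|^2$. ∎

### B. One sample per sensor

*Proof of Theorem 1:* Let $r=e^{s/2}$, and choose $\theta=\min\{1,(r-1)/E\}$. Since
$$2r^2(\cosh s-r)=(r-1)(r^3-r^2-r-1),$$
we have $\theta=1$ exactly when $r\le r_0$.

If $r\le r_0$, then $\xi_0=0$ and $f(1)\le rf(0)$. Hence
$$w_\theta(1)=(a-\tanh s)\cosh s,\qquad w_\theta(0)\ge e^{-s}w_\theta(1).$$
If $r\ge r_0$, then $f(1)=rf(0)$ and $\theta^2E=2r^2/(1+r)^2$. Hence
$$w_\theta(0)=\frac{a-\theta^2E}{1+\theta^2E},\qquad w_\theta(1)=e^sw_\theta(0).$$

Define $\gamma(s)=\tanh s$ in the first case and $\gamma(s)=2/(1+e^{-s/2})^2$ in the second. Both expressions equal $a_0$ at $r=r_0$, where $\cosh s=r_0$. Thus $\gamma$ is continuous and strictly increasing, with $\gamma(0)=0$ and $\gamma(2\ell)=1$.

If $\gamma(s)<a$, then $s<2\ell<2$ and both $w_\theta(0)$ and $w_\theta(1)$ are positive. Lemmas 1 and 2 show that $\Phi$ is a frame, and additional samples preserve this. If $\gamma(s)=a$, Lemma 3 applies with $c=0$ and gives a failing system with $\tau\Delta=4s$. Therefore $W_1(a)=4\gamma^{-1}(a)$, which is the stated formula. ∎

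*Proof of Theorem 2:* Assume (1), and let $\mathbf D=\operatorname{diag}(t_i)$. The map from $x_0$ to the samples is $\sum_{r\ge0}\mathbf D^r\mathbf C\mathbf A^r/r!$, whose norm is at most $e^s$. Equality holds for $\mathbf C=\mathbf D=\mathbf I$ and $\mathbf A=s\mathbf I$.

For the lower bound, put $q=e^s$. Then
$$w_\theta(0)=\frac{1+a}{1+\theta^2E}-1,\qquad w_\theta(1)=\frac{(1+a)(1+\theta E)^2}{1+\theta^2E}-q .$$
On $0\le\theta\le1$, the first expression strictly decreases and the second strictly increases. The first is larger at $\theta=0$. Their minimum is therefore maximized at $\theta=1$ if $w_1(0)\ge w_1(1)$, and at their unique crossing in $(0,1)$ otherwise.

Call the maximum $c$. It is positive by the preceding proof, because $\gamma(s)<a$. Lemmas 1 and 2 give $\mathbf S\succeq c^2\mathbf I$. Lemma 3 applies in both cases and shows that this bound is attained.

We now compute $c$. The condition $w_1(0)\ge w_1(1)$ rearranges to $a\le\coth s-(1+\cosh s)^{-1}$, and then $c=w_1(1)=a\cosh s-\sinh s$.

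In the other case, substitute $\psi=2q/(\theta(q-1))$. Since $E=(q-1)^2/(2q)$, we have $\theta E=(q-1)/\psi$ and $\theta^2E=2q/\psi^2$. The crossing equation becomes
$$\psi^2+2q=(1+a)(2\psi+q-1).$$
The smallest positive solution $\theta$ corresponds to the larger root, $\psi=1+a+\sqrt{a(1+a)-(1-a)q}$. Thus
$$c=\frac{(1+a)\psi^2}{\psi^2+2q}-1=a-\frac{2q}{2\psi+q-1}=m(s,a).$$
For $a=1$, the first case is $q\le1+\sqrt2$, and the second gives $c=(e^{2\ell}-q)/(e^{2\ell}+q)=\tanh(\ell-s/2)$. ∎

*Proof of Corollary 1:* Here $\Delta=\lambda_n(\mathbf L)$. The matrix $\mathbf B=\frac\Delta2\mathbf I-\mathbf L$ has norm $\Delta/2$, and
$$x_i(t_i)=e^{-\Delta t_i/2}\big[e^{\mathbf B(t_i-\tau/2)}\,e^{\mathbf B\tau/2}x_0\big]_i .$$
This writes the sampling map as a product of three matrices. Their smallest singular values are at least $e^{-2s}$, $m(s,1)$, and $e^{-s}$, the middle one by Theorem 2. Hence $\mathbf S\succeq\mu^2\mathbf I$, which gives all three bounds. For $s\le\ell$, we have $\mu^2=e^{-2\tau\Delta}=\lambda_1(e^{-2\tau\mathbf L})$, the value for synchronous sampling at $\tau$. ∎

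*Proof of Proposition 1:* Take the node set $\{1,\dots,N\}^2$, and join two nodes when they agree in exactly one coordinate. The Laplacian has eigenvalues $0,N,2N$. Choose $U\subset\{1,\dots,N\}$ with $\alpha=|U|/N\in(0,\frac12)$, and put $\beta=1-\alpha$. Let $\chi$ equal $\beta$ on $U$ and $-\alpha$ elsewhere. Since $\chi$ has mean zero,
$$x_{uv}(t)=1-\frac{2z}{\beta-\alpha}\big(\chi(u)+\chi(v)\big)-\frac{z^2}{\alpha\beta}\chi(u)\chi(v),\qquad z=e^{-Nt},$$
is a nonzero solution of $\dot x=-\mathbf Lx$.

Let $P(z)=1+\frac{4\alpha}{\beta-\alpha}z-\frac\alpha\beta z^2$. When zero, one, or two of $u,v$ lie in $U$, the component $x_{uv}$ equals $P(z)$, $(1-z)^2$, or $-\frac\beta\alpha z^2P(1/z)$, respectively. These vanish at $z_*$, $1$, and $1/z_*$, where
$$z_*=\frac{2\beta}{\beta-\alpha}+\sqrt{\frac{4\beta^2}{(\beta-\alpha)^2}+\frac\beta\alpha}.$$
Sampling at the corresponding times fails with $\tau\Delta=4\ln z_*$. As the rational number $\alpha$ tends to $(2-\sqrt2)/4$, the root $z_*$ tends to $(1+\sqrt2)^2=e^{2\ell}$. The 49-node example is $N=7$, $|U|=1$. ∎

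### C. Several samples per sensor

The lower bounds divide out zeros in a half-plane, as in classical proofs of the Müntz–Szász theorem. We use the Phragmén–Lindelöf principle in the following form [13]: a bounded analytic function on the closed right half-plane is bounded there by the supremum of its modulus on the imaginary axis.

For these lower bounds, suppose that (1) holds and that $\Phi$ is not a frame. After discarding samples, we have $|\Theta_i|=k$. There is a unit vector $x_0$ such that the entire function $y(z)=\mathbf Ce^{\mathbf Az}x_0$ satisfies $y_i=0$ on $\Theta_i$. By symmetry of $\mathbf A$,
$$\|y(z)\|\le e^{s|\operatorname{Re}z|}.$$

*Proof of Theorem 3:* We first show that
$$W_{k+k'}(aa')\le W_k(a)+W_{k'}(a').\tag{3}$$
Take two failing systems with nonzero invisible states $x_0,x_0'$, and rescale both windows to $[0,1]$. Form the system with state matrix $\mathbf A\otimes\mathbf I+\mathbf I\otimes\mathbf A'$, output matrix $\mathbf C\otimes\mathbf C'$, and initial state $x_0\otimes e^{-\epsilon\mathbf A'}x_0'$. It satisfies Assumption 1 with $aa'$ and has spectral spread $\Delta+\Delta'$. Its outputs $y_i(t)y'_j(t-\epsilon)$ have at least $k+k'$ distinct zeros in $[0,1+\epsilon]$ for all small $\epsilon>0$. Letting $\epsilon\to0$ proves (3).

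The ratio $\gamma(s)/s$ is decreasing. On the first branch this follows from concavity, and on the second from $(\ln\gamma)'=1/(1+e^{s/2})<1/s$. Since $\gamma(2\ell)=1$, we get $W_1(a)\le8\ell a$. Now (3) gives $W_k(a)\le kW_1(a^{1/k})\le8\ell ka^{1/k}$.

For the lower bound, define
$$G(z)=\sum_{i:\,y_i(0)\ne0}\frac{y_i(0)}{\|y(0)\|}\,y_i(z)\prod_{t\in\Theta_i}\frac t{t-z}.$$
This function is entire, and $G(0)=\|y(0)\|\ge a$. For $0<|t|\le1$, the ratio $|t|/|t-z|$ is at most $1/|1\pm z|$ on the imaginary axis and at most $3/|1\pm z|$ when $|z|\ge2$. By Cauchy–Schwarz, the two functions $G(\pm z)(1+z)^ke^{-sz}$ are bounded in the right half-plane and have modulus at most $1$ on its boundary. Therefore
$$|G(\pm z)|\le e^{s\operatorname{Re}z}|1+z|^{-k}\qquad(\operatorname{Re}z\ge0).$$

Jensen's inequality on the circle $|z|=r$ gives $\ln a\le\frac2\pi(sr-kJ(r))$, where
$$J(r)=\frac12\int_{-\pi/2}^{\pi/2}\ln|1+re^{\mathrm j\varphi}|\,d\varphi .$$
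Equivalently,
$$s\ge\frac{kJ(r)-\frac\pi2\ln(1/a)}r\qquad(r>0).\tag{4}$$
On the range of integration $|1+re^{\mathrm j\varphi}|\ge r$, so $J(r)\ge\frac\pi2\ln r$. Taking $r=ea^{-1/k}$ yields $4s\ge\frac{2\pi}eka^{1/k}$. ∎

*Proof of Theorem 4:* We have $J(0)=0$ and $J'(r)=(\arctan r)/r\ge1-r^2/3$. Hence $J(r)\ge r-r^3/9$. Substituting $r=2(\ln(1/a)/k)^{1/3}$ in (4) gives
$$4s\ge4k-\big(\tfrac{16}9+\pi\big)k^{1/3}\big(\ln\tfrac1a\big)^{2/3}.$$
This proves the lower bound, since $\frac{16}9+\pi<5$.

For the upper bound, set
$$d=\lceil\sqrt{k\ln k}\,\rceil,\qquad W=4k+16d+4,\qquad b_j=4j+8d,\qquad\epsilon=e^{-d^2/(k+2d)}.$$
Then $\epsilon=k^{-1+o(1)}$, and we take $k$ large enough that $\epsilon<1/6$. We construct a failing system with $\tau\Delta\le W$. Below, $\|\cdot\|_I$ is the $L^2$ norm on $I$, with $I=(0,\infty)$ when the subscript on a function norm is omitted.

*Step 1: a tail estimate.* We need an elementary form of the restricted range inequalities of Mhaskar and Saff [14]. Let $\mathcal L_j=\{P(v)e^{-v/2}:\deg P<j\}$, with $\mathcal L_0=\{0\}$. The Laguerre functions $L_i(v)e^{-v/2}$ are orthonormal, and
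$$vL_i=-(i+1)L_{i+1}+(2i+1)L_i-iL_{i-1}.$$
Thus multiplication by $v$ maps $\mathcal L_j$ into $\mathcal L_{j+1}$ with norm at most $4j$. For $\varphi\in\mathcal L_j$ and $j\le k$, it follows that
$$\|\varphi\|_{(b_j,\infty)}\le b_j^{-d}\|v^d\varphi\|\le\Big(\frac{j+d}{j+2d}\Big)^d\|\varphi\|\le\epsilon\|\varphi\| .\tag{5}$$

*Step 2: a movable gap.* Partition $[0,W]$ into $I_0=[0,b_1)$, the intervals $I_j=[b_j,b_{j+1})$ for $0<j<k$, and $I_k=[b_k,W]$. Note that $W-b_{k-j}=b_{j+1}$. Fix $0\le j\le k$, and consider a nonzero function
$$F(v)=\varphi(v)+\psi(W-v),\qquad\varphi\in\mathcal L_j,\quad\psi\in\mathcal L_{k-j}.$$
Let $M=\max\{\|\varphi\|,\|\psi\|\}$. By (5), $\|F\|_{I_j}\le2\epsilon M$. For $j=0$ and $j=k$, this uses $\varphi=0$ and $\psi=0$, respectively.

Also, $\|F\|_{[0,W]}\ge(1-2\epsilon)M$. To see this, restrict $F$ to $[0,b_j]$ if $M=\|\varphi\|$, restrict it to $[b_{j+1},W]$ otherwise, and apply (5) to both terms. Hence
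$$\|F\|_{I_j}<3\epsilon\|F\|_{[0,W]}.\tag{6}$$

*Step 3: discretization.* The functions $F$ are spanned by $v^ie^{-v/2}$ for $i<j$ and $v^ie^{v/2}$ for $i<k-j$. Inequality (6) says that a linear combination of two $k\times k$ Gram matrices is positive definite. It therefore survives small perturbations of these matrices.

Up to nonzero constants, the basis functions are uniform limits on $[0,W]$ of divided differences of $t\mapsto e^{-vt}$, taken at $j$ distinct points near $\frac12$ and at $k-j$ distinct points near $-\frac12$. So there is a $k$-element set $\Theta^{(j)}\subset[-\frac12,\frac12]$ such that (6) holds for all nonzero $F$ in the span of $\{e^{-vt}:t\in\Theta^{(j)}\}$.

For large $n$, the inequalities also survive replacing the integrals by Riemann sums at $v_i=iW/n$, $1\le i\le n$. Let $\mathbf\Pi_j$ be the orthogonal projection of $\mathbb R^n$ onto the span of the vectors $(e^{-v_it})_i$, $t\in\Theta^{(j)}$. Let $\mathbf D_j$ project onto the coordinates with $v_i\in I_j$. We have shown that $\|\mathbf D_j\mathbf\Pi_j\|\le3\epsilon$.

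*Step 4: the network.* Put
$$\mathbf A=-\operatorname{diag}(v_i),\qquad\mathbf C_0=\sum_{j=0}^k\mathbf D_j(\mathbf I-\mathbf\Pi_j),\qquad x_0=(1,\dots,1)^T .$$
The $\mathbf D_j$ have orthogonal ranges and sum to $\mathbf I$. Thus $\|\mathbf C_0-\mathbf I\|\le\eta:=3\epsilon\sqrt{k+1}$, and $\eta\to0$. Since $a<1$, the matrix $\mathbf C=\mathbf C_0/(1+\eta)$ satisfies Assumption 1 for large $k$.

Assign $\Theta_i=\Theta^{(j)}$ when $v_i\in I_j$. For $t\in\Theta^{(j)}$, the vector $e^{\mathbf At}x_0$ lies in the range of $\mathbf\Pi_j$, so $\mathbf D_j\mathbf Ce^{\mathbf At}x_0=0$. All samples vanish, and $\tau\Delta\le W\le4k+16\sqrt{k\ln k}+20$. ∎

*Proof of Theorem 5:* When $a=1$, we have $\mathbf C^T\mathbf C=\mathbf I$. Therefore
$$\sum_iy_i(z)y_i(-z)=x_0^Te^{\mathbf Az}e^{-\mathbf Az}x_0=1\qquad(z\in\mathbb C).$$
Each summand is an entire function of $z^2$. The substitution $\zeta^2=65z^2+16$ turns it into an entire function $H_i(\zeta)$, and $\sum_iH_i=1$.

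If $\zeta$ is imaginary, then so is $z$, and $H_i(\zeta)=|y_i(z)|^2\ge0$. The identity $2(\operatorname{Re}\zeta)^2=|\zeta^2|+\operatorname{Re}(\zeta^2)$ and the triangle inequality give $\sqrt{65}\,|\operatorname{Re}z|\le|\operatorname{Re}\zeta|$. Hence
$$\sum_i|H_i(\zeta)|\le\|y(z)\|\,\|y(-z)\|\le e^{2s|\operatorname{Re}\zeta|/\sqrt{65}} .$$

The function $y_i(z)y_i(-z)$ is divisible by $\prod_{t\in\Theta_i}(z^2-t^2)$. So $H_i$ vanishes, with multiplicity, at the $k$ points $\zeta_t=\sqrt{65t^2+16}\in[4,9]$. Let
$$B_i(\zeta)=\prod_{t\in\Theta_i}\frac{\zeta-\zeta_t}{\zeta+\zeta_t}.$$
Then $H_i/B_i$ is entire and $|B_i(6)|\le5^{-k}$. Moreover, $|B_i|=1$ on the imaginary axis and $B_i\to1$ at infinity. It follows that
$$G(\zeta)=e^{-2s\zeta/\sqrt{65}}\sum_iB_i(6)\,(H_i/B_i)(\zeta)$$
is bounded in the right half-plane and has modulus at most $5^{-k}$ on its boundary. Consequently,
$$e^{-12s/\sqrt{65}}=G(6)\le5^{-k},$$
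which is the inequality $4s\ge\frac13\sqrt{65}\,(\ln5)\,k$. ∎

## References

[1] H. K. Mousavi, Q. Sun, and N. Motee, "Space-time sampling for network observability," arXiv:1811.01303, 2018.

[2] A. Lasota and C. Olech, "An optimal solution of Nicoletti's boundary value problem," *Ann. Polon. Math.*, vol. 18, pp. 131–139, 1966.

[3] Z. Nehari, "Oscillation theorems for systems of linear differential equations," *Trans. Amer. Math. Soc.*, vol. 139, pp. 339–347, 1969.

[4] R. J. Duffin and J. J. Eachus, "Some notes on an expansion theorem of Paley and Wiener," *Bull. Amer. Math. Soc.*, vol. 48, pp. 850–855, 1942.

[5] M. I. Kadec, "The exact value of the Paley–Wiener constant," *Dokl. Akad. Nauk SSSR*, vol. 155, pp. 1253–1254, 1964.

[6] R. Balan, "Stability theorems for Fourier frames and wavelet Riesz bases," *J. Fourier Anal. Appl.*, vol. 3, pp. 499–504, 1997.

[7] I. Krishtal and B. Miller, "Kadec-type theorems for sampled group orbits," arXiv:2407.15827, 2024.

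[8] E. Abakumov, Y. Belov, and M. Mironov, "On the Paley–Wiener constant for bounded spectra," arXiv:2612.02932, 2026.

[9] A. Aldroubi, C. Cabrelli, U. Molter, and S. Tang, "Dynamical sampling," *Appl. Comput. Harmon. Anal.*, vol. 42, pp. 378–401, 2017.

[10] L. Huang, D. Needell, and S. Tang, "Robust recovery of bandlimited graph signals via randomized dynamical sampling," arXiv:2109.14079, 2021.

[11] L. Y. Wang, C. Li, G. Yin, L. Guo, and C.-Z. Xu, "State observability and observers of linear-time-invariant systems under irregular sampling and sensor limitations," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[12] V. Paulsen, *Completely Bounded Maps and Operator Algebras*. Cambridge University Press, 2002.

[13] B. Ya. Levin, *Lectures on Entire Functions*. American Mathematical Society, 1996.

[14] H. N. Mhaskar and E. B. Saff, "Where does the $L^p$-norm of a weighted polynomial live?" *Trans. Amer. Math. Soc.*, vol. 303, pp. 109–124, 1987.
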